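\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\title{Phase Retrieval Beyond the Resolution of the Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
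The known PhaseLift guarantees for random coded diffraction patterns require a mask as fine as the image one hopes to form. We remove this requirement. Our masks have $K$ cells, each carrying a compactly supported profile with an independent admissible coefficient. The object is resolved $b$ times more finely, where $b$ is arbitrary or infinite. We prove that, with high probability and for all objects at once, $O(\log K)$ such masks constrain PhaseLift as tightly, up to a constant, as all bounded masks of the same form. Consequently PhaseLift is exact for every object supported in a known box when the masks are multilinear interpolants, and for almost every object of finite resolution when they are constant on cells.

In the latter case we also bound the effect of noise on textured objects, a class containing typical Gaussian signals of side $n$ when $K\ge C\log^3 n$. Worst-case noise is amplified by $O(\sqrt b)$, and this is sharp. Under white Gaussian noise, with $K\ge\log b$ and to leading order in the noise level, the mean squared error is within a constant of the Cram\'er--Rao bound for the same number of arbitrarily fine masks.
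\end{abstract}

\section{Introduction}

\subsection{The phase problem and the resolution of the mask}

A detector in the far field of an object records the squared modulus of its Fourier transform. One way to compensate for the lost phase is to multiply the object by known masks $d_1,\dots,d_L$ and to record a pattern for each. For $x\in\C^n$ the data are the \emph{coded diffraction patterns}
\begin{equation}\label{eq:fine}
y_{\ell,k}=\Big|\sum_{t=0}^{n-1}x[t]\,\bar d_\ell[t]\,e^{-2\pi ikt/n}\Big|^2,
\qquad 1\le \ell\le L,\quad 0\le k<n.
\end{equation}
Cand\`es, Li and Soltanolkotabi \cite{CLS} analyzed this model with independent random values $d_\ell[t]$, as a physically motivated replacement for Gaussian measurements.

Independence across $t$ is a strong physical assumption. The purpose of lensless imaging is to see details smaller than those of any optical element one can manufacture. Yet a mask with one independent value per pixel has exactly the resolution of the image. In an X-ray experiment one would rather have each feature of the mask cover many pixels of the object.

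\subsection{Convex relaxation}

The data \eqref{eq:fine} have the form $y=\cA(xx^*)$ for a linear map $\cA$. PhaseLift \cite{CESV,CSV} searches the convex set
\begin{equation}\label{eq:feasible}
\{X:\ X\succeq0,\ \cA(X)=\cA(xx^*)\}.
\end{equation}
We call it \emph{exact} at $x$ if this set is $\{xx^*\}$.

For a fixed signal and pixelwise independent masks, exactness was proved with $O(\log^4n)$ masks in \cite{CLS}, with $O(\log^2n)$ by Gross, Krahmer and Kueng \cite{GKK}, and with the optimal $O(\log n)$ by Huang and Li \cite{HL}. The last paper leaves open whether one draw of the masks serves all signals. Cai, Jin, Wu and Xia \cite{CJWX} proved stability for a fixed signal from $O(\log n)$ masks, with a loss of $\log^2n$ in the error. These arguments rest on the near isotropy of $\cA^*\cA$ in expectation.

\subsection{This paper}

We ask what happens when the features of the mask are $b$ pixels wide. Near isotropy then fails completely. In one dimension, with $K=n/b$ cells, all the masks together measure only $O(K^2b)$ of the $K^2b^2$ coordinates of $X$. Moreover, a translation of the object by one pixel is almost invisible, so the problem becomes ill conditioned as $b$ grows. If one compared the random map with its mean up to an additive error, that error would have to shrink with $b$.

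We prove instead a comparison with \emph{relative} error. It holds however badly the object is conditioned, and it needs a number of masks which depends on $K$ alone. We then deduce exact recovery at any resolution and, for a class of well-spread objects, find what the extra resolution costs in the presence of noise.

\subsection{Coarse coded diffraction patterns}

We work in any dimension $D$ and take the side of a cell as the unit of length. The field of view is $\T=(\R/P\Z)^D$, where $P$ is an integer. Its $K=P^D$ cells are indexed by $S=\Z_P^D$. An object is an element of $L^2(\T,\nu)$, where $\nu$ depends on the resolution $b$.
\begin{itemize}
\item If $b$ is a positive integer, $\nu$ is counting measure on $b^{-1}\Z^D$. The object has $N=n^D$ pixels, with $n=Pb$, and the frequencies range over $\Omega=\Z_n^D$.
\item If $b=\infty$, $\nu$ is Lebesgue measure and $\Omega=\Z^D$.
\end{itemize}

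Fix $R\ge1$ and assume $P\ge8R$. A \emph{profile} is a bounded measurable function $\varphi$ vanishing outside $[-R,R]^D$. Coefficients $\zeta\in\C^S$ define a mask and its pattern by
\[
d_\zeta(t)=\sum_{s\in\Z^D}\zeta_{s\bmod P}\,\varphi(t-s),\qquad
\cA_\zeta(xx^*)_k=\Big|\int_\T x(t)\bar d_\zeta(t)e^{-2\pi ik\cdot t/P}\,d\nu(t)\Big|^2,\quad k\in\Omega .
\]
There are two main examples, both with $R=1$. \emph{Pixelated} masks have $\varphi=1_{[0,1)^D}$ and are constant on cells. \emph{Interpolated} masks have $\varphi(t)=\prod_m(1-|t_m|)_+$. Pixelated masks with $b=D=1$ give \eqref{eq:fine}.

As in \cite{CLS}, a complex random variable $\xi$ is \emph{admissible} if it is symmetric and, after normalization,
\[
|\xi|\le M,\qquad \E\xi^2=0,\qquad \E|\xi|^2=1,\qquad \E|\xi|^4=2.
\]
The octanary code of \cite{CLS}, divided by $\sqrt2$, is an example. Our $L$ masks have i.i.d.\ admissible coefficients $\xi_{\ell,s}$, and $\cA$ collects their patterns. Maps defined on $xx^*$ are extended by linearity. When $b=\infty$, all operators $X$ are taken to be of trace class.

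The wave scattered by cell $s$ is
\[
w^x_s(k)=\int_{\R^D}\bar\varphi(t)\,x(s+t)\,e^{-2\pi ik\cdot t/P}\,d\nu(t).
\]
The $K\times K$ \emph{interference matrices} are $W_{xx^*}(k)=w^x(k)w^x(k)^*$. They determine the pattern of every mask built from $\varphi$. In particular,
\begin{equation}\label{eq:factor}
\cA(X)_{\ell,k}=a_{\ell,k}^*W_X(k)\,a_{\ell,k},\qquad
a_{\ell,k}=\big(\xi_{\ell,s}\,e^{2\pi ik\cdot s/P}\big)_{s\in S}.
\end{equation}

We write $\|z\|_{\ell_p}^p$ for the average of $|z_k|^p$ over $\Omega$ when $b<\infty$, and for the sum when $b=\infty$. For arrays indexed by $(\ell,k)$ we also average over $\ell$. The nuclear norm is $\|\cdot\|_*$, and $\|W\|_{*,p}$ is the $\ell_p$ norm of the sequence $\|W(k)\|_*$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are constants $C,c>0$, depending only on $D$, $R$ and $M$, such that if
\[
L\ge C\log K,
\]
then the following holds with probability at least $1-e^{-cL}$. For every resolution $b\le\infty$, every profile, every object $x$, every $X\succeq0$ and every $1\le p<\infty$,
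\begin{equation}\label{eq:main}
\|W_X-W_{xx^*}\|_{*,p}\le C\,\|\cA(X-xx^*)\|_{\ell_p},
\end{equation}
and
\begin{equation}\label{eq:allmasks}
\sup_{\|\zeta\|_\infty\le1}\|\cA_\zeta(X-xx^*)\|_{\ell_1}\le C\,\|\cA(X-xx^*)\|_{\ell_1}.
\end{equation}
\end{theorem}

Thus no further mask of the same form can shrink the set \eqref{eq:feasible}. We add three remarks.

First, the order $\log K$ is optimal, by a pigeonhole argument in the spirit of \cite{GKK}. Take any $L$ pixelated masks bounded by $M$, with $K>\lceil2CM^2\rceil^L$. There are cells $s\ne s'$ for which $|\xi_{\ell,s}|^2$ and $|\xi_{\ell,s'}|^2$ differ by at most $1/(2C)$ for all $\ell$. Unit spikes in these two cells violate \eqref{eq:allmasks}.

Second, for pixelated masks with $b=1$ we have $W_X(k)=X$. In this special case \eqref{eq:main} reads $\|X-xx^*\|_*\le C\|\cA(X-xx^*)\|_{\ell_1}$ for all $x$ simultaneously. For admissible masks this answers the question in \cite{HL} and removes the logarithms from the stability bound in \cite{CJWX}.

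Third, the diagonal entries $|w_s^x(k)|^2$ are the data of a ptychographic scan with probe $\varphi$. The $K$ exposures of such a scan are therefore stably determined by $O(\log K)$ coded ones.

We turn to the recovery of the object itself. For finite $b$, let $B=\{0,\dots,b-1\}^D$. Let $x_s[t]=x(s+t/b)$, $t\in B$, be the patch of $x$ in cell $s$, and let $\mathsf x_s(z)=\sum_{t\in B}x_s[t]z^t$ be its polynomial.

\begin{theorem}\label{thm:exact}
On the event of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] Use interpolated masks and any $b\le\infty$, and restrict $X$ in \eqref{eq:feasible} to operators on $L^2([0,P-1]^D,\nu)$. Then PhaseLift is exact at every object supported in $[0,P-1]^D$.
\item[(ii)] Use pixelated masks and any $b<\infty$. Then PhaseLift is exact at almost every $x\in\C^N$. It is exact whenever the $\mathsf x_s$ have no nonconstant common factor and each variable has degree $b-1$ in some $\mathsf x_s$.
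\end{enumerate}
\end{theorem}

With $P=8$, part (i) says that a bounded number of random masks, each with $8^D$ coefficients, recovers every signal of every size. Whether the number of patterns can be independent of the dimension was asked in \cite{CLS}. For these coarse masks it can. Some hypothesis is needed in (ii), since an object strictly inside a cell can be moved within it without changing the data.

Theorem \ref{thm:exact} is qualitative. Section \ref{sec:noise} gives matching upper and lower error bounds for pixelated masks and textured objects.

\subsection{Other approaches and related works}

Coarse masks have been tried in practice. Fannjiang and Liao \cite{FL} reported good numerical reconstructions with phase masks constant on blocks, and noted that uniqueness was not guaranteed there. Katkovnik et al.\ \cite{KSPE} studied super-resolution from coded patterns experimentally. Tian et al.\ \cite{TLRW} used multiplexing to shorten Fourier ptychographic scans.

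Uniqueness is known for some specially designed masks, whose interference terms can be read off by polarization. Jaganathan and Hassibi \cite{JH} cut the signal into two blocks and prove that a semidefinite program is exact for almost every coprime pair; see also \cite{RDN}. Jaming and Rathmair \cite{JR} construct three masks which determine every function in $L^2(\R)$. Our deduction of Theorem \ref{thm:exact} from Theorem \ref{thm:main} uses ideas familiar from this literature, namely coprimality and the comparison of a transform with its derivative. The second step of our reconstruction is a constrained relative of the cross-relation method for blind channel identification \cite{XLTK}. We know of no earlier PhaseLift guarantee for random coarse masks, and of no determination of the noise amplification in terms of $b$.

Our certificate has the truncated form used in \cite{CL,CLS}. To make it valid for all signals at once we use an entropy argument. It draws on Marton's sequential coupling \cite{Marton} and on information-theoretic bounds for selection bias \cite{RZ,AAV}.

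\section{Noisy Measurements}\label{sec:noise}

In this section the masks are pixelated, $b$ is finite and $\|x\|=1$. We observe
\[
y=\cA(xx^*)+e
\]
and measure error by $\dist(x',x)=\min_{|\alpha|=1}\|x'-\alpha x\|$. A noiseless intensity has mean one, so $\|e\|_{\ell_2}$ is the relative noise level.

\subsection{Signal models}

Regard each patch $x_s$ as a function on $\Z_n^D$ supported in $B$. Its discrete Fourier transform is $w^x_s$. For $j\in\Z_n^D$, let $|j|$ be the cyclic sup-norm distance to $0$, and put $\theta_j=\min(1,|j|/b)$. We call $x$ \emph{$\kappa$-textured} if
\begin{align}
&\kappa^{-1}\le\|w^x(k)\|^2\le\kappa&&\text{for all }k\in\Omega,\label{eq:T1}\\
&\sum_s\|1_{B^c}(\gamma*x_s)\|^2\ge\kappa^{-1}\sum_j\theta_j|\gamma_j|^2&&\text{for all }\gamma:\Z_n^D\to\C.\label{eq:T2}
\end{align}
The first condition says that the patches together contain every frequency in comparable amounts. The second says that filtering all the patches in the same way pushes energy across the cell boundary.

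\begin{proposition}\label{prop:models}
\leavevmode
\begin{enumerate}
\item[(i)] If the eigenvalues of $b^D\sum_sx_sx_s^*\in\C^{B\times B}$ lie in $[\kappa^{-1},\kappa]$, then $x$ is $\kappa$-textured.
\item[(ii)] Let $x$ be a complex Gaussian signal with i.i.d.\ entries, scaled to unit norm. If $K\ge C\log^3n$, with $C$ depending only on $D$, then $x$ is $4$-textured with probability at least $1-1/N$.
\end{enumerate}
\end{proposition}

Part (i) is deterministic and needs $K\ge b^D$. Part (ii) allows $b$ as large as $\exp(cK^{1/3})$ for large $K$.

\subsection{Reconstruction}

Let $J_xh=\cA(xh^*+hx^*)$. This is a real-linear map on $\C^N$, and $J_x^+$ denotes its pseudoinverse. Given $\kappa$, we proceed in three steps.
\begin{enumerate}
\item Let $\hat X$ minimize $\|\cA(X)-y\|_{\ell_2}$ over $X\succeq0$ with $\tr X=1$. Let $\Pi_k$ be the projection onto a leading eigenvector of $W_{\hat X}(k)$.
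\item Let $x^0$ be a leading unit eigenvector of a solution to
\begin{equation}\label{eq:sync}
\begin{array}{ll}
\text{minimize}&N^{-1}\sum_k\tr\big((I-\Pi_k)W_Z(k)\big)\\[2pt]
\text{subject to}&Z\succeq0,\quad \tr Z=1,\quad \tr W_Z(k)\le\kappa\ \text{ for all }k.
\end{array}
\end{equation}
\item Let $x^1$ be the projection of $x^0+J_{x^0}^+\big(y-\cA(x^0x^{0*})\big)$ onto the unit ball.
\end{enumerate}
The first two steps are semidefinite programs, and the third is one Gauss--Newton step.

\subsection{Error bounds}

\begin{theorem}\label{thm:noise}
On the event of Theorem \ref{thm:main} with $R=1$, the following hold for every $\kappa$-textured $x$, with $C$ depending only on $D$, $M$ and $\kappa$.
\begin{enumerate}
\item[(i)] For every $e$, $\ \dist(x^0,x)\le C\sqrt b\,\|e\|_{\ell_2}$.
\item[(ii)] If $e$ has independent real Gaussian entries of mean zero and variance $\sigma^2$, then
\[
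\E_e\dist(x^1,x)^2\le C\,\frac{\sigma^2}{L}\Big(1+\frac{\log 2b}{K}\Big)+Cb^4N^2\sigma^4 .
\]
\end{enumerate}
\end{theorem}

The factor $\sqrt b$ and the rate $\sigma^2/L$ cannot be improved.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(i)] Let $b\ge2$, and fix any number of pixelated masks bounded by $M$. Let $x$ be a Gaussian signal scaled to unit norm. With probability at least $9/10-C/N$, there are unit vectors $x'\notin\C x$ arbitrarily close to $x$ with
\[
\dist(x',x)\ge cM^{-2}\sqrt b\;\|\cA(x'x'^*-xx^*)\|_{\ell_2}.
\]
Here $c$ and $C$ are numerical constants.
\item[(ii)] Take any unit vector $x$ and any $L$ masks bounded by $M$, which may vary freely from pixel to pixel. Under the noise of Theorem \ref{thm:noise}(ii), the Cram\'er--Rao bound, that is, the trace of the inverse Fisher information on $x^\perp$, is at least $\sigma^2/(4M^4L)$.
\end{enumerate}
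\end{proposition}

So an adversary can exploit the coarseness of the mask, by a factor $\sqrt b$. Weak white noise cannot: if $K\ge\log b$ and $\sigma\le(b^2N\sqrt L)^{-1}$, the mean squared error is $O(\sigma^2/L)$ for every $b$. The reason is that only $O(b^D)$ of the $2Kb^D$ real directions are poorly conditioned.

\section{Proofs}

Unadorned norms are Euclidean norms for vectors and operator norms for matrices. The constants $C,c$ may change from line to line. We write $\mathsf e_m$ for the coordinate vectors of $\Z^D$, and $\nabla_mW(k)=W(k+\mathsf e_m)-W(k)$. For a multi-index $\alpha$, $\nabla^\alpha=\prod_m\nabla_m^{\alpha_m}$.

The proof of Theorem \ref{thm:main} separates two scales in \eqref{eq:factor}. The vectors $a_{\ell,k}$ change from one frequency to the next, while $W_X(k)$ changes only over distances of order $P$. A window of side $\tau P$ thus supplies many measurements of an almost constant matrix. The approximation will be applied to the \emph{difference} $W_X-W_{xx^*}$, and this is why its error is relative.

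\subsection{Preliminaries}

The following two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:band}
Let $\Delta=W_X-W_{xx^*}$. Then $\|\Delta\|_{*,p}<\infty$, and for a numerical constant $C_0$,
\[
\|\nabla^\alpha\Delta\|_{*,p}\le(C_0R/P)^{|\alpha|}\,\|\Delta\|_{*,p},\qquad |\alpha|=\textstyle\sum_m\alpha_m .
\]
If $\Delta$ vanishes on $\Omega$, then $\Delta(\omega)=0$ for all $\omega\in\R^D$.
\end{lemma}

Next, sums of admissible variables have Gaussian moments up to order four, even if the weights are chosen adaptively.

\begin{lemma}\label{lem:moments}
Let $\cG_1\subset\dots\subset\cG_{K+1}$ be $\sigma$-fields. Suppose $\eta_j$ is $\cG_{j+1}$-measurable and is admissible conditionally on $\cG_j$. Suppose $V_j\in\C^2$ is $\cG_j$-measurable, and $\Sigma=\sum_jV_jV_j^*$ is deterministic with $\Sigma_{11}\le1$. Then $z=\sum_j\eta_jV_j$ satisfies
\[
\E|z_m|^2=\Sigma_{mm},\quad \E|z_m|^4=2\Sigma_{mm}^2,\quad
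\E|z_1|^2|z_2|^2=\Sigma_{11}\Sigma_{22}+|\Sigma_{12}|^2,\quad \E|z_1|^6\le C_1M^6,
\]
where $C_1\ge1$ is a numerical constant.
\end{lemma}

\subsection{Certificates}

Fix $\tau\in(0,1]$, and put $q=\lceil\tau P\rceil$ and $Q=\{0,\dots,q-1\}^D$. We denote by $\avg{\cdot}_{k_0}$ the average over $1\le\ell\le L$ and $k\in k_0+Q$. Inside such an average, $a$ stands for $a_{\ell,k}$. Set
\[
T=16C_1M^6,\qquad \psi(z)=\tfrac32-\min(|z|^2,T).
\]
The only probabilistic input to Theorem \ref{thm:main} is the next lemma, which is proved in Section \ref{sec:coupling}.

\begin{lemma}\label{lem:uniform}
There are $C,c>0$, depending only on $\tau$, $D$ and $M$, such that if $L\ge C\log K$, then with probability at least $1-e^{-cL}$,
\begin{equation}\label{eq:uniform}
\tfrac12\le\avg{|a^*u|^2}_{k_0}\le2,\qquad
\avg{\psi(a^*u)|a^*v|^2}_{k_0}\ge\tfrac14,\qquad
\avg{\psi(a^*u)|a^*u|^2}_{k_0}\le-\tfrac14
\end{equation}
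for all $k_0\in\Z^D$ and all orthonormal $u,v\in\C^K$.
\end{lemma}

\begin{lemma}\label{lem:window}
Assume \eqref{eq:uniform}. Every Hermitian $K\times K$ matrix $H$ satisfies $\avg{|a^*Ha|}_{k_0}\le2\|H\|_*$. If $H$ has at most one negative eigenvalue, then also $\avg{|a^*Ha|}_{k_0}\ge\|H\|_*/(4T)$.
\end{lemma}

\begin{proof}
Apply the first condition in \eqref{eq:uniform} to the eigenvectors of $H$. This gives the upper bound, and also the lower bound when $H\succeq0$. Otherwise write $H=\sum_j\lambda_jv_jv_j^*-\lambda uu^*$, with $\lambda,\lambda_j\ge0$ and orthonormal eigenvectors. The certificate $Y=\avg{\psi(a^*u)aa^*}_{k_0}$ satisfies $v_j^*Yv_j\ge1/4$ and $u^*Yu\le-1/4$. Since $|\psi|\le T$,
\[
\tfrac14\|H\|_*\le\tr(YH)\le T\avg{|a^*Ha|}_{k_0}.\qedhere
\]
\end{proof}

\subsection{Robust injectivity: proof of Theorem \ref{thm:main}}

Choose $\tau$ so that $e^{C_0RD\tau}-1\le1/(16T)$, and assume \eqref{eq:uniform}. This event involves only the coefficients $\xi_{\ell,s}$, and not $b$ or $\varphi$.

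Let $\Delta=W_X-W_{xx^*}$. Each $\Delta(k)$ is a positive semidefinite matrix minus one of rank at most one, so it has at most one negative eigenvalue. For $r\in Q$, Newton's formula gives
\begin{equation}\label{eq:newton}
\Delta(k_0+r)=\prod_m(1+\nabla_m)^{r_m}\Delta(k_0)=\sum_\alpha\binom r\alpha\nabla^\alpha\Delta(k_0).
\end{equation}
The coefficients are at most $B_\alpha=\prod_m\binom{q-1}{\alpha_m}$. Use the lower bound of Lemma \ref{lem:window} for $\alpha=0$ and the upper bound for the other terms. This yields
\[
\frac{\|\Delta(k_0)\|_*}{4T}\le\avg{|a^*\Delta(k)a|}_{k_0}+2\sum_{\alpha\ne0}B_\alpha\|\nabla^\alpha\Delta(k_0)\|_* .
\]
Take $\ell_p$ norms in $k_0$. By \eqref{eq:factor} and Jensen's inequality, the first term on the right contributes at most $\|\cA(X-xx^*)\|_{\ell_p}$. By Lemma \ref{lem:band} and $q-1\le\tau P$, the second contributes at most
\[
2\Big[(1+C_0R/P)^{D(q-1)}-1\Big]\|\Delta\|_{*,p}\le\frac{\|\Delta\|_{*,p}}{8T}.
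\]
This is finite and can be moved to the left. We obtain \eqref{eq:main} with constant $8T$.

Now let $\|\zeta\|_\infty\le1$ and $a_k=(\zeta_se^{2\pi ik\cdot s/P})_s$. By Parseval's identity, the average of $|a_k^*Ha_k|$ over a cube of $P^D$ frequencies is at most $\|H\|_*$ for Hermitian $H$. Applying \eqref{eq:newton} and Lemma \ref{lem:band} with $q=P$ gives
\[
\|\cA_\zeta(X-xx^*)\|_{\ell_1}\le e^{C_0RD}\|\Delta\|_{*,1}.
\]
Together with \eqref{eq:main}, this proves \eqref{eq:allmasks}. \qed

\subsection{Exact recovery: proof of Theorem \ref{thm:exact}}

Let $X=\sum_jh_jh_j^*$ be feasible. By \eqref{eq:main} and Lemma \ref{lem:band},
\begin{equation}\label{eq:parallel}
\sum_jw^{h_j}(\omega)w^{h_j}(\omega)^*=w^x(\omega)w^x(\omega)^*\qquad\text{for all }\omega\in\R^D.
\end{equation}
Hence each $h=h_j$ satisfies $w^h(\omega)\in\C w^x(\omega)$ for all $\omega$. We show that this forces $h\in\C x$. Then $X$ is a multiple of $xx^*$. In both cases below, $w^x$ is not identically zero unless $x=0$, so \eqref{eq:parallel} gives $X=xx^*$.

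(i) On the box $[0,P-1]^D$ we have $\sum_s\varphi(t-s)=1$ and $\sum_ss_m\varphi(t-s)=t_m$, where $s$ runs over $\{0,\dots,P-1\}^D$. These translates of $\varphi$ vanish on all other periodic copies of the box. Let $\hat h(\omega)$ be the integral of $h(t)e^{-2\pi i\omega\cdot t/P}$ over the box. Then
\[
\hat h(\omega)=\sum_se^{-2\pi i\omega\cdot s/P}w^h_s(\omega),\qquad
\partial_m\hat h(\omega)=-\frac{2\pi i}P\sum_ss_me^{-2\pi i\omega\cdot s/P}w^h_s(\omega),
\]
and likewise for $x$. If $x=0$, it follows that $h=0$. Otherwise it follows that $\hat x\,\partial_m\hat h=\hat h\,\partial_m\hat x$ for all $m$. So $\hat h/\hat x$ is constant on a ball where $\hat x\ne0$. Both functions are analytic, and therefore $h\in\C x$.

(ii) Here $w^x_s(\omega)$ is the value of $\mathsf x_s$ at $z_m=e^{-2\pi i\omega_m/n}$. We obtain the polynomial identities
\begin{equation}\label{eq:cross}
\mathsf h_s\mathsf x_{s'}=\mathsf h_{s'}\mathsf x_s\qquad\text{for all }s,s'.
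\end{equation}
Under the stated hypotheses $x\ne0$, so $\mathsf h_s=f\mathsf x_s$ for a single rational function $f$. Its reduced denominator divides every $\mathsf x_s$, so $f$ is a polynomial. Each $\mathsf h_s$ has degree at most $b-1$ in each variable, so the degree hypothesis makes $f$ constant.

Finally, \eqref{eq:cross} is a linear system for $h$, with coefficients linear in $x$, and $h=x$ always solves it. It has rank $N-1$ when one $\mathsf x_s$ equals $1$ and another equals $(z_1\cdots z_D)^{b-1}$. It therefore has rank $N-1$ outside a proper algebraic set. \qed

\subsection{Stability: proof of Theorem \ref{thm:noise}}

In this subsection constants may depend on $\kappa$. Write $w=w^x$, and let $\Pi_k^x$ be the projection onto $w(k)$. For $h\in\C^N$, define $\gamma=\gamma(h)$ through its discrete Fourier transform $\hat\gamma$, and define $\cE(h)$, by
\[
\Pi_k^xw^h(k)=\hat\gamma(k)w(k),\qquad
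\cE(h)=\frac1N\sum_k\|(I-\Pi_k^x)w^h(k)\|^2 .
\]
The map $h\mapsto\gamma(h)$ is linear.

\begin{lemma}\label{lem:gap}
Every $h$ satisfies $\|(I-xx^*)h\|^2\le2\kappa^2b\,\cE(h)$. If $1\le r\le b$ and $\gamma_j(h)=0$ for all $|j|<r$, then $\|h\|^2\le2\kappa^2(b/r)\,\cE(h)$.
\end{lemma}

\begin{proof}
Inverting the transform gives $h_s=\gamma*x_s+g_s$ with $\sum_s\|g_s\|^2=\cE(h)$. Since $h_s$ vanishes outside $B$, we have $\gamma*x_s=-g_s$ there. Thus \eqref{eq:T2} gives $\sum_j\theta_j|\gamma_j|^2\le\kappa\cE(h)$. By orthogonality and \eqref{eq:T1},
\[
\|h-\gamma_0x\|^2=\cE(h)+\frac1N\sum_k|\hat\gamma(k)-\gamma_0|^2\|w(k)\|^2\le\cE(h)+\kappa\sum_{j\ne0}|\gamma_j|^2 .
\]
Both claims follow, because $\theta_j\ge r/b$ for $|j|\ge r$.
\end{proof}

\paragraph{Worst-case noise.}
Let $\Delta=W_{\hat X}-W_{xx^*}$. Optimality of $\hat X$ gives $\|\cA(\hat X-xx^*)\|_{\ell_2}\le2\|e\|_{\ell_2}$. So $\|\Delta\|_{*,2}\le C\|e\|_{\ell_2}$ by \eqref{eq:main}.

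Put $\delta_k=\|\Pi_k-\Pi_k^x\|\le1$. If $(\lambda,u)$ is the leading eigenpair of $W_{\hat X}(k)$, then $\lambda\ge\kappa^{-1}-\|\Delta(k)\|$ and $\lambda(I-\Pi_k^x)u=(I-\Pi_k^x)\Delta(k)u$. Hence $\delta_k\le2\kappa\|\Delta(k)\|$, and
\[
\delta^2:=\frac1N\sum_k\delta_k^2\le C\|e\|_{\ell_2}^2 .
\]

The matrix $xx^*$ is feasible in \eqref{eq:sync}, with value at most $\kappa\delta^2$. Let $Z=\sum_jh_jh_j^*$ be the solution. For any vector $v$,
\[
\|(I-\Pi_k^x)v\|^2\le2\|(I-\Pi_k)v\|^2+2\delta_k^2\|v\|^2 .
\]
Take $v=w^{h_j}(k)$, sum over $j$, average over $k$, and use $\tr W_Z(k)\le\kappa$. The result is $\sum_j\cE(h_j)\le4\kappa\delta^2$. By Lemma \ref{lem:gap},
\[
\beta:=1-x^*Zx\le8\kappa^3b\,\delta^2 .
\]
The leading eigenvalue of $Z$ is at least $1-\beta$, so $(1-\beta)(1-|x^*x^0|^2)\le\beta$. This implies $1-|x^*x^0|^2\le2\beta$. Therefore $\dist(x^0,x)^2\le4\beta$, which proves (i).

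\paragraph{The spectrum of the linearization.}
We have $2(xh^*+hx^*)=(x+h)(x+h)^*-(x-h)(x-h)^*$, so \eqref{eq:main} applies to $xh^*+hx^*$. Its interference matrix is $wv^*+vw^*$ with $v=w^h$. At frequency $k$ this matrix has nuclear norm at least $2\|w(k)\|\,\|(I-\Pi_k^x)v(k)\|$. Its trace averages to $2\operatorname{Re}x^*h$. Consequently
\begin{equation}\label{eq:tangent}
\|J_xh\|_{\ell_2}^2\ge c\,\big(\cE(h)+(\operatorname{Re}x^*h)^2\big).
\end{equation}

The map $J_x$ annihilates $ix$. Let $\lambda_1\le\dots\le\lambda_{2N-1}$ be the eigenvalues of the form $\|J_xh\|_{\ell_2}^2$ on the real space $\{\operatorname{Im}x^*h=0\}$. By \eqref{eq:tangent} and the first part of Lemma \ref{lem:gap}, $\lambda_1\ge c/b$. For an integer $1\le r\le b$, the second part shows that the form is at least $c(r/b)\|h\|^2$ on a subspace of real codimension at most $2(2r-1)^D$. The min-max principle now gives
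\[
\lambda_j\ge c\min(1,\,j^{1/D}/b).
\]
Since $b\sum_{j\le b^D}j^{-1/D}\le Cb^D\log2b$ and $b^D=N/K$, we conclude that
\begin{equation}\label{eq:trace}
\|J_x^+\|\le C\sqrt b,\qquad
\E_e\|J_x^+e\|^2=\frac{\sigma^2}{LN}\sum_j\frac1{\lambda_j}\le C\,\frac{\sigma^2}L\Big(1+\frac{\log2b}K\Big).
\end{equation}
Operator norms here use $\|\cdot\|_{\ell_2}$ on the data.

\paragraph{Random noise.}
We claim that for every $e$,
\begin{equation}\label{eq:onestep}
\dist(x^1,x)\le\|J_x^+e\|+Cb^2N\|e\|_{\ell_2}^2 .
\end{equation}
The left side is at most $2$, so we may assume $\|e\|_{\ell_2}\le c/(b\sqrt N)$ with $c$ small. Rotate the phase of $x$ so that $x^*x^0\ge0$; this does not change $\|J_x^+e\|$. By (i), $h=x^0-x$ satisfies $\|h\|\le C\sqrt b\|e\|_{\ell_2}$.

A masked transform of a unit vector has supremum at most $M\sqrt N$ and $\ell_2$ norm at most $M$. Thus
\[
\|J_{x^0}-J_x\|\le2M^2\sqrt N\|h\|,\qquad \|\cA(hh^*)\|_{\ell_2}\le M^2\sqrt N\|h\|^2 .
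\]
For small $c$, the first bound is at most $1/(2\|J_x^+\|)$. Hence $J_{x^0}$ has kernel exactly $i\R x^0$, and $\|J_{x^0}^+\|\le2\|J_x^+\|$. Matrices of equal rank satisfy $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ \cite{Wedin}, so
\[
\|J_{x^0}^+-J_x^+\|\le Cb^{3/2}\sqrt N\|e\|_{\ell_2}.
\]
Now $y-\cA(x^0x^{0*})=-J_{x^0}h+\cA(hh^*)+e$. Since $x^{0*}h$ is real, $J_{x^0}^+J_{x^0}h=h$. Before the projection onto the ball, the error in step 3 is therefore $J_{x^0}^+(e+\cA(hh^*))$. Its norm is at most $\|J_x^+e\|+Cb^{3/2}\sqrt N\|e\|_{\ell_2}^2$, and the projection cannot increase it. This proves \eqref{eq:onestep}.

Part (ii) follows from \eqref{eq:trace}, \eqref{eq:onestep} and $\E\|e\|_{\ell_2}^4\le3\sigma^4$. \qed

\subsection{Proof of Lemma \ref{lem:uniform}}\label{sec:coupling}

A violating pair $(u,v)$ may carry about $K\log K$ bits of information on the masks, too many for a union bound. We reveal it one coordinate at a time, largest first, alternating with the corresponding mask values. Each coordinate carries $O(\log K)$ bits, and it can bias only those mask values that multiply equal or smaller coordinates.

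Define four functions on $\C^2$:
\[
F_1=|z_1|^2-2,\quad F_2=\tfrac12-|z_1|^2,\quad
F_3=\tfrac14-\psi(z_1)|z_2|^2,\quad F_4=\tfrac14+\psi(z_1)|z_1|^2 .
\]
The function $\psi$ is bounded and Lipschitz, so
\begin{equation}\label{eq:lip}
|F_\iota(z)-F_\iota(z')|\le C\big(\|z-z'\|^2+\|z-z'\|(1+\|z'\|^2)\big),\qquad 1\le\iota\le4 .
\end{equation}

Let $\epsilon$ be the probability that \eqref{eq:uniform} fails, and assume $\epsilon>0$. Let $\tP$ and $\tE$ refer to the law conditioned on failure. On that event there are $\iota$, $k_0\in\Z_P^D$ and orthonormal $u,v$ with $\avg{F_\iota(z)}_{k_0}>0$, where $z_{\ell,k}=(a_{\ell,k}^*u,\,a_{\ell,k}^*v)$. The inequality is strict, so we can choose these measurably from a countable dense list. Then
\begin{equation}\label{eq:positive}
\tE\avg{F_\iota(z)}_{k_0}>0 .
\end{equation}

\paragraph{Labels.}
Let $\rho\in(0,1)$ be a small constant. Round the real and imaginary parts of $(u_s,v_s)$ toward zero, to multiples of $\rho/\sqrt K$, and call the result $V_s\in\C^2$. The total rounding error has Euclidean norm at most $2\rho$. The matrix $\Sigma=\sum_sV_sV_s^*$ equals $I+O(\rho)$, and its diagonal entries are at most one. List the cells as $s_1,\dots,s_K$, breaking ties by a fixed rule, so that $m_j=\|V_{s_j}\|^2$ is nonincreasing. Note that $\sum_jm_j\le2$.

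Define the labels
\[
\Lambda_0=(\iota,k_0,\Sigma),\qquad \Lambda_j=(s_j,V_{s_j})\quad(1\le j\le K).
\]
The entries of $\Sigma$ lie in $(\rho^2/K)\Z[i]$. Each label therefore takes at most $\cN=4K(3K/\rho^2)^4$ values. Write $\xi_s=(\xi_{\ell,s})_\ell\in\C^L$, and reveal in order
\[
\Lambda_0,\ \Lambda_1,\ \xi_{s_1},\ \Lambda_2,\ \xi_{s_2},\ \dots,\ \Lambda_K,\ \xi_{s_K}.
\]
Let $\cF_j$ be generated by everything that precedes $\xi_{s_j}$.

\paragraph{A weighted entropy bound.}
Let $\mu$ be the law of one coefficient. For fixed distinct cells, the unconditioned vectors $\xi_s$ are independent with law $\mu^{\otimes L}$. Under $\tP$, the sequence up to $\xi_{s_j}$ therefore has density at most $1/\epsilon$ with respect to counting measure on the labels and $\mu^{\otimes L}$ on the vectors.

Factor this density. Let $\pi_j$ be the conditional probability of the observed $\Lambda_j$ given its past. Let $f_j$ be the conditional density of $\xi_{s_j}$ given $\cF_j$, evaluated at the observed value. Almost surely,
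\[
\sum_{j'=1}^j\log f_{j'}\le\log\frac1{\epsilon\pi_0}+\sum_{j'=1}^j\log\frac1{\pi_{j'}}\qquad(1\le j\le K).
\]
Multiply by $m_j-m_{j+1}\ge0$, with $m_{K+1}=0$, and sum over $j$:
\begin{equation}\label{eq:abel}
\sum_{j=1}^Km_j\log f_j\le2\log\frac1{\epsilon\pi_0}+\sum_{j=1}^Km_j\log\frac1{\pi_j}.
\end{equation}

We now take expectations. First, $\tE\log(1/\pi_0)\le\log\cN$. Next, $\tP(\pi_j\le t)\le\cN t$, which implies $\tE(\log(1/\pi_j)-2\log\cN)_+\le1/\cN$. The last sum in \eqref{eq:abel} thus has mean at most $4\log\cN+2K/\cN$. Finally, $m_j$ is $\cF_j$-measurable, and $H_j=\tE[\log f_j\mid\cF_j]$ is the relative entropy of the conditional law of $\xi_{s_j}$ with respect to $\mu^{\otimes L}$. We obtain
\begin{equation}\label{eq:entropy}
\tE\sum_jm_jH_j\le\mathcal I:=2\log(1/\epsilon)+7\log\cN .
\end{equation}

\paragraph{Fresh masks.}
Let $t_{\ell,j}$ be the total variation distance between $\mu$ and the law of $\xi_{\ell,s_j}$ given $\cF_j$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. With Pinsker's inequality, this gives $2\sum_\ell t_{\ell,j}^2\le H_j$.

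Using independent auxiliary variables $U_{\ell,j}$, couple $\xi_{\ell,s_j}$ maximally with a variable $\xi'_{\ell,j}$, conditionally on $\cF_j$. That is, given $\cF_j$, the variable $\xi'_{\ell,j}$ has law $\mu$ and differs from $\xi_{\ell,s_j}$ with probability $t_{\ell,j}$. Let $\cG_j$ be generated by $\cF_j$ and all $U_{\ell,j'}$ with $j'<j$, and let $\cG_{K+1}$ contain everything. Then $\xi'_{\ell,j}$ is $\cG_{j+1}$-measurable and has law $\mu$ given $\cG_j$. By Cauchy--Schwarz and \eqref{eq:entropy},
\begin{equation}\label{eq:transport}
\tE\,\frac1L\sum_{\ell,j}m_j|\xi_{\ell,s_j}-\xi'_{\ell,j}|^2
\le4M^2\,\tE\sum_jm_j\sqrt{\frac{H_j}{2L}}\le4M^2\sqrt{\mathcal I/L}.
\end{equation}

Put
\[
z'_{\ell,k}=\sum_j\overline{\xi'_{\ell,j}}\;e^{-2\pi ik\cdot s_j/P}\,V_{s_j}.
\]
The window $k_0+Q$ contains at least a fraction $\tau^D$ of $\Z_P^D$. Parseval's identity, the rounding bound and \eqref{eq:transport} give
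\begin{equation}\label{eq:close}
\beta:=\tE\avg{\|z-z'\|^2}_{k_0}\le8M^2\tau^{-D}\big(\rho^2+\sqrt{\mathcal I/L}\big).
\end{equation}

\paragraph{Conclusion.}
Condition on $\Lambda_0$, which fixes $\iota$, $k_0$ and $\Sigma$. Lemma \ref{lem:moments} then applies to each $z'_{\ell,k}$. Up to $O(\rho)$, the means of $F_1(z')$ and $F_2(z')$ are $-1$ and $-1/2$. Also,
\[
F_3\le\tfrac14-\tfrac32|z_2|^2+|z_1|^2|z_2|^2,\qquad
F_4\le\tfrac14+\tfrac32|z_1|^2-|z_1|^4+|z_1|^6/T .
\]
So the means of $F_3(z')$ and $F_4(z')$ are at most $-1/4$ and $-3/16$, again up to $O(\rho)$. The fourth moment of $z'$ is bounded. Hence \eqref{eq:positive} and \eqref{eq:lip} yield
\[
0<-\tfrac3{16}+C\big(\rho+\beta+\sqrt\beta\big).
\]
Choose $\rho$ small in terms of $\tau$, $D$ and $M$. Then \eqref{eq:close} forces $\mathcal I\ge c'L$ for a constant $c'>0$. If $L\ge C\log K$ with $C$ large, then $7\log\cN\le c'L/2$. It follows that $\epsilon\le e^{-c'L/4}$. \qed

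\section{Discussion}

In the model studied here, the resolution of the mask does not limit that of the image. The number of patterns is governed by the number of cells. For textured objects, the price of each further factor in resolution is its square root under worst-case noise, and essentially nothing under weak white noise.

Several questions remain. The remainder in Theorem \ref{thm:noise}(ii) is negligible only when $\sigma$ is polynomially small in $N$, and we do not know whether the same rate holds at a fixed noise level. Our error bounds for the object concern pixelated masks and use their sharp edges; for interpolated masks we have proved exact recovery and stability of the interference matrices only. Finally, admissibility excludes real coefficients and coefficients of constant modulus, and compact support excludes strictly band-limited profiles.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:band}}

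Parseval's identity shows that $\tr W_X(k)$ is summable over $\Omega$ for trace-class $X\succeq0$. So the norms are finite.

The entries of $W_{hh^*}$ are Fourier transforms of cross-correlations of the functions $\bar\varphi\,h(s+\cdot)$. These correlations are supported in $[-2R,2R]^D$ and have $L^1(\nu)$ norm $O(\|h\|^2)$. Hence
\[
\Delta(\omega)=\int e^{-2\pi i\omega\cdot t/P}\,d\mathfrak m(t)
\]
for a finite matrix-valued measure $\mathfrak m$ supported in $[-2R,2R]^D\subset(-P/2,P/2)^D$. If $\Delta$ vanishes on $\Omega$, it vanishes on $\Z^D$, by periodicity when $b<\infty$. All Fourier coefficients of $\mathfrak m$ then vanish, and $\mathfrak m=0$.

Put $\beta=2R/P\le1/4$. Let $\chi$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. On $[-1/2,1/2]$, expand
\[
g(t)=(e^{-2\pi it}-1)\chi(t/\beta)=\sum_{j\in\Z}g_je^{-2\pi ijt}.
\]
The support of $g$ has length $4\beta$, and there $|g|\le C\beta$ and $|g'|\le C$. By Cauchy--Schwarz,
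\[
\sum_j|g_j|\le\Big(\sum_j\frac1{1+\beta^2j^2}\Big)^{1/2}\big(\|g\|_{L^2}+\beta\|g'\|_{L^2}\big)\le C\beta .
\]
On the support of $\mathfrak m$ we have $g(t_m/P)=e^{-2\pi it_m/P}-1$. Therefore $\nabla_m\Delta(k)=\sum_jg_j\Delta(k+j\mathsf e_m)$. The norm $\|\cdot\|_{*,p}$ is translation invariant, so the claim follows by iteration. \qed

\subsection{Proof of Lemma \ref{lem:moments}}

Fix $g\in\C^2$, and put $\alpha_j=g^*V_j$,
\[
Y_j=\sum_{j'\le j}\eta_{j'}\alpha_{j'},\qquad r_j=g^*\Sigma g-\sum_{j'\le j}|\alpha_{j'}|^2 .
\]
Admissibility gives
\[
\E[\,|Y_j|^2\mid\cG_j]=|Y_{j-1}|^2+|\alpha_j|^2,\qquad
\E[\,|Y_j|^4\mid\cG_j]=|Y_{j-1}|^4+4|Y_{j-1}|^2|\alpha_j|^2+2|\alpha_j|^4 .
\]
So $|Y_j|^2+r_j$ and $|Y_j|^4+4r_j|Y_j|^2+2r_j^2$ are martingales. Since $r_K=0$, we get $\E|g^*z|^2=g^*\Sigma g$ and $\E|g^*z|^4=2(g^*\Sigma g)^2$. The mixed moment follows from
\[
\frac14\sum_{m=0}^3|z_1+i^mz_2|^4=|z_1|^4+|z_2|^4+4|z_1|^2|z_2|^2 .
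\]
For $g=(1,0)$, Burkholder's inequality gives $\E|z_1|^6\le C_1\E\big(\sum_j|\eta_j\alpha_j|^2\big)^3\le C_1M^6$. \qed

\subsection{Proof of Proposition \ref{prop:models}}

Let $\vartheta_j$ be the fraction of points $t\in B$ with $t+j\notin B$. Since $n\ge2b$, we have $\vartheta_j\ge\theta_j$.

(i) Put $\Gamma=\sum_sx_sx_s^*$. Then $\|w^x(k)\|^2=f^*\Gamma f$ for a vector $f\in\C^B$ with unimodular entries, which gives \eqref{eq:T1}. Let $A$ be the map $u\mapsto1_{B^c}(\gamma*u)$ on $\C^B$. The left side of \eqref{eq:T2} is
\[
\tr(A\Gamma A^*)\ge\kappa^{-1}b^{-D}\|A\|_F^2=\kappa^{-1}\sum_j\vartheta_j|\gamma_j|^2 .
\]

(ii) Before scaling, write $x_s[t]=g_{s,t}/\sqrt N$ with standard complex Gaussians $g_{s,t}$. Each $\|w^x(k)\|^2$ is an average of $K$ independent standard exponentials. Outside an event of probability $2Ne^{-cK}$, all of these averages lie in $[1/2,2]$, and then so does $\|x\|^2$.

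For $t\in B$, let $E_t$ send $(u_j)_{j\ne0}$ to $(\vartheta_{t'-t}^{-1/2}u_{t'-t})_{t'\notin B}$. Put $G_s=b^{-D/2}\sum_tg_{s,t}E_t$. With $u_j=\vartheta_j^{1/2}\gamma_j$, the left side of \eqref{eq:T2} equals $K^{-1}\sum_s\|G_su\|^2$. We have $\sum_tE_t^*E_t=b^DI$, so $\E G_s^*G_s=I$. The matrix $\sum_tE_tE_t^*$ is diagonal, with entries
\[
\sum_{t\in B}\vartheta_{t'-t}^{-1}\le b^D+\sum_{0<|j|<b}\frac b{|j|}\le Cb^D\log2b .
\]

We use two inequalities from \cite[Theorems 1.5 and 1.1]{Tropp}. First, a series $\sum_tg_tA_t$ of $n_1\times n_2$ matrices with real standard Gaussian coefficients has norm above $\lambda$ with probability at most $(n_1+n_2)e^{-\lambda^2/(2v)}$, where $v=\max(\|\sum A_tA_t^*\|,\|\sum A_t^*A_t\|)$. Apply this to the real and imaginary parts of $g_{s,t}$. With $\Theta=C\log^2n$, the event $\mathcal B_s=\{\|G_s\|^2>\Theta\}$ has probability at most $1/32$. For a unit vector $u$ we have $\E\|G_su\|^4\le2$. Cauchy--Schwarz then gives $\E\,G_s^*G_s1_{\mathcal B_s^c}\succeq\frac34I$.

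Second, the matrix Chernoff inequality concerns a sum of independent matrices of size at most $N$ lying between $0$ and $\Theta I$. If its mean has least eigenvalue $\lambda$, its own least eigenvalue is below $(1-\delta)\lambda$ with probability at most $Ne^{-\delta^2\lambda/(2\Theta)}$. Apply this to $G_s^*G_s1_{\mathcal B_s^c}$ with $\delta=1/3$. We find that $\sum_sG_s^*G_s\succeq\frac K2I$ outside an event of probability $Ne^{-K/(24\Theta)}$.

When $K\ge C\log^3n$, the two exceptional probabilities total at most $1/N$. Scaling $x$ to unit norm gives \eqref{eq:T1} and \eqref{eq:T2} with $\kappa=4$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

(i) Take $x$ unscaled, with entries of variance $1/N$. Put
\[
u_s=i\big(x_s[\cdot-\mathsf e_1]+x_s[\cdot+\mathsf e_1]\big),\qquad h_s=1_Bu_s,\qquad g_s=1_{B^c}u_s .
\]
The transform of $u_s$ is $2i\cos(2\pi k_1/n)w_s^x(k)$. The factor is imaginary and does not depend on $s$, so its contribution to $W_{xh^*+hx^*}$ cancels. Writing $\hat g=(\hat g_s)_s$, we are left with
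\[
|(J_xh)_{\ell,k}|\le2\,|a_{\ell,k}^*w^x(k)|\,|a_{\ell,k}^*\hat g(k)| .
\]
Each $g_s$ consists of $2b^{D-1}$ distinct entries of $ix_s$. The two inner products are thus complex Gaussians of variance at most $M^2$ and $2M^2/b$. By Cauchy--Schwarz, $\E\|J_xh\|_{\ell_2}^2\le16M^4/b$. Hence $\|J_xh\|_{\ell_2}^2\le160M^4/b$ with probability at least $9/10$.

Next, $h=iHx$ for a real symmetric $H$ with $\|H\|\le2$, $\tr H=0$ and $\tr H^2=2(1-1/b)N\ge N$. By Chebyshev's inequality, with probability at least $1-C/N$,
\[
\tfrac12\le\|x\|^2\le2,\qquad |x^*Hx|\le\tfrac14,\qquad \|Hx\|^2\ge\tfrac12 .
\]
The component $h'$ of $h$ orthogonal to $x$ then has $\|h'\|^2\ge3/8$. Since $h-h'\in i\R x$, we have $J_xh'=J_xh$. Compare the unit vectors in the directions of $x$ and $x+th'$. As $t\to0$, the ratio of their data distance to their distance tends to $\|J_xh'\|_{\ell_2}/(\|x\|\|h'\|)\le CM^2/\sqrt b$.

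(ii) Each noiseless intensity is $|f^*x|^2$ for a vector $f\in\C^N$ with $\|f\|^2\le M^2N$. Its gradient has squared norm $4|f^*x|^2\|f\|^2$. The $LN$ intensities sum to at most $M^2LN$. So the Fisher information has trace at most $4M^4LN^2/\sigma^2$. The real dimension of $x^\perp$ is $2N-2\ge N$. By Cauchy--Schwarz, the trace of the inverse, taken as infinite in the singular case, is at least $N^2\sigma^2/(4M^4LN^2)$. \qed

\end{document}
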